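\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{notation}{Notation}
\newtheorem*{remark}{Remark}

\newcommand{\xt}{x_{\mathrm t}}
\newcommand{\yt}{y_{\mathrm t}}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\argmax}{argmax}

\title{A Short Proof That the Prior-Information\\ Robbins--Monro Sequence Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the prior-information Robbins--Monro sequence of Liu, Ma, and Goetz converges almost surely. A single one-sided bound on the next iterate covers Gaussian priors, weighted sums of Gaussians, and priors with bounded logarithmic derivative. It yields all five convergence theorems of those authors, under weaker hypotheses. The proof takes about a page, and the only result it quotes is Kolmogorov's theorem on series of independent random variables. We also examine priors that are merely bounded and positive. Convergence can fail for them, but it holds for continuous ones when the steps are $1/i$, the noise is bounded, and the slope of the function lies between two positive constants.
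\end{abstract}

\section{Introduction}

Robbins and Monro \cite{RM} showed how to solve an equation $f(\xt)=\yt$ when $f$ is accessible only through noisy measurements $y_i=f(x_i)+\varepsilon_i$. The Robbins--Monro (RM) iteration is
\[
x_{i+1}=x_i-s_i(y_i-\yt),
\]
with positive step sizes such that $\sum s_i=\infty$ and $\sum s_i^2<\infty$.

Blum \cite{Blum} proved almost sure (a.s.) convergence by showing that the weighted noise series converges and then arguing along each path. Dvoretzky \cite{Dvoretzky} obtained a general convergence theorem, whose proof Derman and Sacks \cite{DS} shortened by means of a deterministic recursive inequality involving a maximum; see \cite{VTSP} for a recent account. Robbins and Siegmund \cite{RS} derived convergence from a theorem on almost supermartingales. Kulkarni and Horn \cite{KH} gave an elementary deterministic treatment.

Liu, Ma, and Goetz \cite{LMG} brought prior knowledge about $\xt$ into the iteration. They multiply a prior density $P$ by a narrowing Gaussian centred at the RM update and move to the maximum of the product. Their main result is that this sequence converges a.s.\ to $\xt$, for bounded, symmetric, independent and identically distributed noise, in each of the following cases.
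\begin{itemize}
\item[(I)] The function satisfies $0<m\le f'\le M$, and $P$ is a finite weighted sum of Gaussians with a common variance \cite[Theorem 6.1]{LMG}. This includes their results for a single Gaussian \cite[Theorems 3.5, 4.1, 5.1]{LMG}.
\item[(II)] The steps are $s_i=1/i$, the prior is positive with $|P'/P|\le J$, and, for some positive constants $a_1,a_2,b_1,b_2,\delta$,
\begin{equation}\label{eq:jump}
\begin{aligned}
a_2x-b_2&<f(x)\le \yt-\delta &&\text{for } x<\xt,\\
\yt+\delta&\le f(x)<a_1x+b_1 &&\text{for } x>\xt
\end{aligned}
\end{equation}
\cite[Theorem 6.3]{LMG}.
\end{itemize}

For (I), they expand the error into sums of infinite products and estimate these using the convergence of the standard RM sequence. They do so in turn for linear $f$, for nonlinear $f$, and for mixtures. For (II), they show that the prior displaces each iterate by at most $J/i^2$ \cite[Lemma 6.2]{LMG}, absorb the displacements into a path-dependent modification of $f$, and appeal to Blum's theorem. Their later paper \cite{LMG2} applies the product expansion to a related sequence. We know of no other proof in the literature. One could also combine a displacement bound with a conditional second-moment estimate and quote \cite{RS}, but that leaves the convergence argument to the quoted theorem.

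In this paper, both cases follow from the inequality
\[
x_{i+1}\le\max\bigl\{\xt,\ x_i-s_i(y_i-\yt)+\mathrm{const}/i^2\bigr\}
\]
and its mirror image. Because we bound $x_i-\xt$ on one side at a time, and never its modulus or square, the noise enters only through the series $\sum s_i\varepsilon_i$. No product expansion, auxiliary RM sequence, conditional expectation, or theorem of stochastic approximation is needed.

Two ingredients come from earlier work. The correction of order $1/i^2$ is that of \cite[Lemma 6.2]{LMG}, although we do not use that lemma. Our Lemma~\ref{lem:path}, proved in full below, is a one-sided variant of the classical pathwise arguments in \cite{Blum,DS}. Our contribution is to see that a one-sided bound suffices, and that one factorisation gives it for all the priors in (I) and (II).

Section~\ref{sec:sequence} defines the sequence. Section~\ref{sec:main} proves the convergence theorem, and Section~\ref{sec:priors} checks that it contains (I) and (II). Section~\ref{sec:bounded}, which that proof does not need, addresses the informal claim in \cite{LMG} that every bounded positive prior gives convergence. Section~\ref{sec:conclusion} concludes.

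\section{The Robbins--Monro sequence with prior information}\label{sec:sequence}

\subsection{Formalism}

\begin{notation}
We write $\N(x\mid\alpha,\beta^2)$ for the Gaussian density with mean $\alpha$ and variance $\beta^2$, and $\propto$ for equality up to a positive factor that does not depend on $x$. Completing the square gives, for every real $\lambda$,
\begin{equation}\label{eq:tilt}
e^{\lambda x}\,\N(x\mid\alpha,\beta^2)\ \propto\ \N(x\mid\alpha+\lambda\beta^2,\beta^2).
\end{equation}
\end{notation}

\begin{definition}\label{def:seq}
Let $f\colon\mathbb R\to\mathbb R$ satisfy $f(\xt)=\yt$, and let $P\colon\mathbb R\to[0,\infty)$ be the prior. Fix numbers $s_i>0$ with $\sum s_i=\infty$ and $\sum s_i^2<\infty$, and put $c_i=c_0/i$ with $c_0>0$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent, with mean $0$ and variance at most $d^2<\infty$. A \emph{prior-information RM sequence} starts at an arbitrary $x_1$ and satisfies
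\[
z_i=x_i-s_i\bigl(f(x_i)+\varepsilon_i-\yt\bigr),\qquad
x_{i+1}\in\argmax_x\ P(x)\,\N(x\mid z_i,c_i^2).
\]
\end{definition}

Ties may be broken in any way. A maximiser exists if $P$ is continuous and grows at most exponentially, since the product then tends to $0$ at infinity. This is so in (I) and (II).

\subsection{Interpretation}

The point $z_i$ is the standard RM update, and $x_{i+1}-z_i$ is the pull of the prior. For the prior $\N(x\mid\mu,\sigma^2)$, the pull equals $c_i^2(\mu-z_i)/(\sigma^2+c_i^2)$. This is unbounded in $z_i$, so the two-sided displacement bound behind (II) is unavailable in (I). However, the large pulls point towards the target. The proof only has to control the outward pull, which is $O(c_i^2)$ and hence summable.

\section{Convergence for general function $f$ and prior}\label{sec:main}

After translating both axes, we take $\xt=\yt=0$ from now on. In particular, $f(0)=0$.

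\begin{assumption}\label{as:f}
There is a constant $C$ such that $|f(x)|\le C(1+|x|)$ for all $x$, and
\[
\inf_{\eta\le|x|\le R}\ \sgn(x)f(x)>0\qquad\text{whenever } 0<\eta\le R<\infty .
\]
\end{assumption}

\begin{assumption}\label{as:P}
We have $P(0)>0$, and there is a constant $J\ge0$ such that $e^{-J|x|}P(x)$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.
\end{assumption}

Assumption~\ref{as:f} is Blum's condition for the standard RM sequence. Assumption~\ref{as:P} limits how fast the prior can rise as $x$ moves away from the target. The prior may fall at any rate.

\begin{lemma}\label{lem:path}
Let $f$ satisfy Assumption~\ref{as:f}, and let $\sum e_i$ be a convergent series of real numbers. If real numbers $x_i$ satisfy
\begin{equation}\label{eq:rec}
x_{i+1}\le\max\{0,\ x_i-s_if(x_i)+e_i\}
\end{equation}
for all large $i$, then $\limsup x_i\le0$.
\end{lemma}

\begin{proof}
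Fix $0<\eta<1$. Choose $h$ so large that \eqref{eq:rec} holds for $i\ge h$, and that $Cs_k\le\eta$ and $\sum_{i=k}^{n-1}e_i\le\eta$ whenever $n>k\ge h$. For such $k$ and $n$, if $x_{k+1},\dots,x_n$ are all positive, summing \eqref{eq:rec} gives
\begin{equation}\label{eq:sum}
x_n\le x_k-\sum_{i=k}^{n-1}s_if(x_i)+\eta .
\end{equation}

Suppose that $x_n>\eta$ for every $n\ge h$. Then \eqref{eq:sum} with $k=h$ confines these $x_n$ to $[\eta,x_h+\eta]$, where $f$ has a positive lower bound. Since $\sum s_i=\infty$, the right side of \eqref{eq:sum} tends to $-\infty$, a contradiction. Hence $x_j\le\eta$ for some $j\ge h$.

Now take any $n>j$ with $x_n>\eta$, and let $k\ge j$ be the last index before $n$ with $x_k\le\eta$. As $f(x_i)>0$ for $k<i<n$, inequality \eqref{eq:sum} gives $x_n\le x_k-s_kf(x_k)+\eta$. Moreover,
\[
x_k-s_kf(x_k)\le
\begin{cases}
x_k\le\eta & \text{if } x_k\ge0,\\
(1-Cs_k)x_k+Cs_k\le\eta & \text{if } x_k<0.
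\end{cases}
\]
Thus $x_n\le2\eta$ for all $n>j$, and $\eta$ was arbitrary.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:f} and~\ref{as:P}, every prior-information RM sequence converges to the target a.s.
\end{theorem}

\begin{proof}
By \eqref{eq:tilt}, the function that $x_{i+1}$ maximises is
\begin{equation}\label{eq:factor}
P(x)\,\N(x\mid z_i,c_i^2)\ \propto\ \bigl(e^{-Jx}P(x)\bigr)\cdot\N(x\mid z_i+Jc_i^2,\,c_i^2).
\end{equation}
Its maximum is positive because $P(0)>0$. Put $b=\max\{0,z_i+Jc_i^2\}$. On $[b,\infty)$, the first factor on the right is nonincreasing and the second is strictly decreasing. The value at any $x>b$ is therefore zero or smaller than the value at $b$. So $x_{i+1}\le b$, which is \eqref{eq:rec} with
\[
e_i=Jc_i^2-s_i\varepsilon_i .
\]

Kolmogorov's theorem \cite[Theorem 2.5.6]{Durrett} states that a series of independent random variables with mean $0$ and summable variances converges a.s. It applies to $\sum s_i\varepsilon_i$, since $\sum s_i^2d^2<\infty$. Also $\sum c_i^2<\infty$. Hence $\sum e_i$ converges a.s., and Lemma~\ref{lem:path} gives $\limsup x_i\le0$ a.s.

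Finally, $(-x_i)$ is a prior-information RM sequence for the function $-f(-x)$, the prior $P(-x)$, and the noise $-\varepsilon_i$. These satisfy the same hypotheses, so $\liminf x_i\ge0$ a.s.
\end{proof}

\begin{remark}
Convergence holds on the whole event that $\sum s_i\varepsilon_i$ converges. This event does not depend on $f$, $P$, $x_1$, or the choice of maximisers, so no measurable choice is required.
\end{remark}

\section{Convergence for the priors of Liu, Ma, and Goetz}\label{sec:priors}

It remains to check the two assumptions in cases (I) and (II). If $0<m\le f'\le M$, then $m|x|\le\sgn(x)f(x)\le M|x|$. If \eqref{eq:jump} holds, then $f$ grows at most linearly and $\sgn(x)f(x)\ge\delta$ for $x\ne0$. Assumption~\ref{as:f} therefore holds in both cases.

\subsection{Gaussian prior and weighted sums of Gaussians}

\begin{corollary}\label{cor:gauss}
Let $f$ satisfy Assumption~\ref{as:f}, and let $P(x)=\sum_{r=1}^Lw_r\,\N(x\mid\mu_r,\sigma_r^2)$ with all $w_r>0$. Then the sequence converges to the target a.s.
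\end{corollary}

\begin{proof}
Take $J=\max_r|\mu_r|/\sigma_r^2$. By \eqref{eq:tilt}, $e^{-Jx}P(x)$ is a positive combination of Gaussians with means $\mu_r-J\sigma_r^2\le0$, so it decreases on $[0,\infty)$. Likewise, $e^{Jx}P(x)$ increases on $(-\infty,0]$. Thus Assumption~\ref{as:P} holds.
\end{proof}

This proves (I), including Gaussian kernel density estimates, and allows unequal variances.

\subsection{Prior with bounded logarithmic derivative}

\begin{corollary}\label{cor:log}
Let $f$ satisfy Assumption~\ref{as:f}, and let $P>0$ satisfy $|P'/P|\le J$ or, more generally, let $\log P$ be $J$-Lipschitz. Then the sequence converges to the target a.s.
\end{corollary}

\begin{proof}
The function $\log P(x)-Jx$ is nonincreasing and $\log P(x)+Jx$ is nondecreasing. Thus Assumption~\ref{as:P} holds.
\end{proof}

This proves (II), without the restriction $s_i=1/i$.

\begin{remark}
Both classes of priors are invariant under translation, so the prior may be centred anywhere relative to the target. Note also that \eqref{eq:jump} forces $f$ to jump at the target. In (II) it must therefore replace the standing hypothesis $m\le f'\le M$ of \cite{LMG}. Corollary~\ref{cor:log} applies under either condition.
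\end{remark}

\section{Convergence for bounded positive prior}\label{sec:bounded}

The abstract of \cite{LMG} also asserts convergence for arbitrary bounded positive priors, and \cite[Section 6.4]{LMG} sketches an approach that allows finitely many discontinuities. We first show that the assertion fails in this generality, and then prove it for continuous priors and steps that are not too small.

\subsection{A prior that traps the sequence}

\begin{theorem}\label{thm:trap}
Let $f(x)=x$, $x_1=1$, $|\varepsilon_i|\le1$, and $\sup_i is_i<\infty$. There is a bounded positive probability density $P$, continuous except possibly at $1$, for which $x_i=1$ for all $i$. If $is_i\to0$, for example if $s_i=1/(i\log(i+1))$, then $P$ can be taken continuous everywhere.
\end{theorem}

\begin{proof}
Put
\[
H(u)=\sup_{i\ge1}\frac{\max\{0,\ 2s_iu-u^2/2\}}{c_i^2},\qquad P(x)\propto e^{-|1-x|-H(1-x)} .
\]
The $i$th function in the supremum is continuous, vanishes outside $[0,4s_i]$, and has maximum $2s_i^2/c_i^2$. So $H$ is bounded, and near any $u\ne0$ it is a maximum of finitely many continuous functions. If $is_i\to0$, the functions tend to $0$ uniformly, and $H$ is continuous everywhere.

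Suppose that $x_i=1$. Then $z_i=1-s_iy_i$ with $y_i=1+\varepsilon_i\in[0,2]$, and for every real $u$,
\[
\log\frac{P(1-u)\,\N(1-u\mid z_i,c_i^2)}{P(1)\,\N(1\mid z_i,c_i^2)}
=-|u|-H(u)+\frac{s_iy_iu-u^2/2}{c_i^2}\le-|u| .
\]
The unique maximiser is therefore $x_{i+1}=1$.
\end{proof}

\subsection{Continuous prior}

\begin{theorem}\label{thm:cont}
Let $P$ be bounded, positive, and continuous. Suppose that $0<m\le f'\le M$, that $|\varepsilon_i|\le B$ for a constant $B$, and that $\inf_i is_i>0$. Then the sequence converges to the target a.s.
\end{theorem}

\begin{proof}
We first show that each path is bounded. Choose $h$ with $c_i^2\le s_i\le1/M$ for $i\ge h$, and for such $i$ put $R_i=\max\{(B+1)/m,\,x_h,\dots,x_i\}$. Since $x-s_if(x)$ is nondecreasing and $f(R_i)\ge B+1$,
\[
z_i+c_i^2\le R_i-s_if(R_i)+s_iB+s_i\le R_i .
\]
If $R_{i+1}>R_i$, then $R_{i+1}$ is the maximiser $x_{i+1}$. In the identity \eqref{eq:factor} with $J=1$, the Gaussian factor is smaller at $R_{i+1}$ than at $R_i$, so the other factor must be larger. Hence $e^{-R_i}P(R_i)$ is positive and nondecreasing in $i$. As $P$ is bounded, so is $(R_i)$. By reflection, $(x_i)$ is also bounded below. All $x_i$ and $z_i$ thus lie in a compact interval, which may depend on the path.

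Comparing the values of the maximised function at $x_{i+1}$ and $z_i$, as is usual for proximal maps, gives
\[
(x_{i+1}-z_i)^2\le2c_i^2\bigl(\log P(x_{i+1})-\log P(z_i)\bigr).
\]
On the compact interval $\log P$ is bounded, so $x_{i+1}-z_i\to0$. It is also uniformly continuous there, so the same inequality yields $x_{i+1}-z_i=o(c_i)=o(s_i)$.

Fix $\theta>0$. For large $i$ we have $x_{i+1}\le z_i+s_if(\theta)$. With $u_i=x_i-\theta$ and $g(u)=f(u+\theta)-f(\theta)$, this reads
\[
u_{i+1}\le u_i-s_ig(u_i)-s_i\varepsilon_i .
\]
Since $g(0)=0$ and $m\le g'\le M$, Lemma~\ref{lem:path} gives $\limsup x_i\le\theta$ on the almost sure event that $\sum s_i\varepsilon_i$ converges. Letting $\theta\to0$ and reflecting completes the proof.
\end{proof}

By Theorem~\ref{thm:trap}, neither the continuity of $P$ nor the condition $\inf_i is_i>0$ can be dropped.

\section{Conclusion}\label{sec:conclusion}

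The convergence theorems of Liu, Ma, and Goetz have a common cause: their priors push the iterates away from the target by only a summable amount. One factorisation shows this, and a sum over the last excursion above a small level turns it into convergence. The noise need not be bounded, symmetric, or identically distributed, and $f$ need only satisfy Blum's condition. For priors that are merely bounded and positive, convergence also depends on continuity and on the step sizes.

The argument relies on the order of the real line. It does not address the multidimensional sequence or rates of convergence.

\end{document}
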